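# Planning with Participation Constraints at a Single Rising Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Cheng, and Conitzer gave an approximation scheme for planning in a Markov decision process (MDP) whose agent walks away once his expected onward utility is negative. We give a short, self-contained proof of their guarantee using a greedy algorithm. Consider an acyclic MDP with $n$ states and $m$ actions in total, principal's rewards in $[-1,1]$, and arbitrary agent's rewards, in which some policy retains the agent. For $0<\varepsilon\le 2n$, the algorithm finds a policy that meets every participation constraint exactly and is optimal up to an additive $\varepsilon$. It takes $O(mn^3/\varepsilon)$ arithmetic operations, compared with the original $O(mn^3\log n/\varepsilon)$. The algorithm keeps two numbers per state and one global price, and the analysis rests on one linear invariant. No Pareto frontier is computed or analyzed.

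## 1 Introduction

This paper concerns a planner (the *principal*) who chooses the actions in an MDP while a second party (the *agent*) is free to leave at any time. Think of a delivery platform and a courier. The platform can hand out an unattractive job only if the work expected to follow makes up for it. It must therefore commit to a policy under which the courier's expected onward utility is nonnegative after every history. Such *participation constraints* can force good policies to randomize and to remember the past, so ordinary backward induction does not suffice.

Zhang, Cheng, and Conitzer (2022a) introduced this problem, and their main result (their Theorem 4) is an additive fully polynomial-time approximation scheme. They describe each state by the curve of optimal tradeoffs between the two parties' utilities. The proof shows how to merge these curves across random transitions, take concave envelopes across actions, truncate and round the results, and recover a policy from the turning points.

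We show that one point per state is enough. Start from the policy that is best for the agent. Then repeatedly buy a small amount of utility for the principal, paying with the agent's utility, at whichever state offers the lowest price. A state that cannot afford the price drops out. The list of purchases, read backward, is the policy.

### 1.1 Our Results

- *Suppose the MDP is acyclic, the principal's rewards lie in $[-1,1]$, and some policy satisfies the participation constraints. For $0<\varepsilon\le 2n$, we can compute in time $O(mn^3/\varepsilon)$ an implicit policy that satisfies the constraints exactly and gives the principal at least her optimal utility minus $\varepsilon$.*

The formal statement is Theorem 4. It is the guarantee of the original theorem, reached by a different algorithm and without the factor $\log n$. As in the original, the agent's rewards are unrestricted, and the operation count does not depend on the sizes of the input numbers. The range of $\varepsilon$ loses nothing, since for $\varepsilon>2n$ every policy satisfying the constraints is good enough.

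The proof consists of three short inductions and invokes no outside result. It needs no concavity argument, convex hull, linear program, or binary search.

### 1.2 Related Work

The closest work is the original paper and its sequel (Zhang, Cheng, and Conitzer 2022b). The sequel solves the problem *exactly*, in time polynomial in $n$, $m$, and the bit length of the input numbers. It evaluates the tradeoff curves at chosen points and in chosen directions, using binary searches whose length is bounded by an analysis of numerical precision. We do not recover that exact result. Zhang, Cheng, and Conitzer (2023) extend the approach to turn-taking stochastic games.

A second line of work approximates the set of achievable utility vectors by a polytope, using a grid and linear programming. Gan et al. (2023) do so for general principal-agent problems. Gan and Mandal (2026) do so for discounted MDPs with a constraint after every history, allowing small violations.

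Several of our ingredients are borrowed. Taking the best available tradeoff first is the idea of the water-filling step in the original paper. The sequel uses weighted sums of the two utilities, and observes that a state whose constraint binds can be held fixed as the weight shifts further toward the principal. That observation has older relatives in the theory of limited commitment (Thomas and Worrall 1988; Marcet and Marimon 2019). Promised utilities are standard in contract theory (Spear and Srivastava 1987), and sweeping a weight monotonically goes back to parametric linear programming (Gass and Saaty 1955). The slack in our invariant is modeled on $\varepsilon$-complementary slackness in the auction algorithm of Bertsekas (1988).

What is new, to our knowledge, is to run one sweep over all states at once, with the slack built into the price. Each step then makes a fixed amount of progress while leaving every weighted sum unchanged.

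## 2 Preliminaries

We use the model of Zhang, Cheng, and Conitzer (2022a).

**The environment.** The states are $1,\dots,n$, where $1$ is initial and $n$ is terminal. Each state $s<n$ has a nonempty action set $\mathcal A_s$, and $m=\sum_s|\mathcal A_s|$. Playing $a\in\mathcal A_s$ pays $r_P(s,a)$ to the principal and $r_A(s,a)$ to the agent, and leads to $s'$ with probability $P(s,a,s')$. The MDP is *acyclic*: this probability is zero unless $s'>s$.

**Policies and utilities.** A history $h$ is a possibly empty sequence of state-action pairs with increasing states. We write $(h,s)$ only when all states of $h$ precede $s$. A policy $\pi$ plays $a$ at $(h,s)$ with probability $\pi(h,s,a)$. For $i\in\{P,A\}$, onward utilities are given by $u_i^\pi(h,n)=0$ and

$$u_i^\pi(h,s)=\sum_{a\in\mathcal A_s}\pi(h,s,a)\Big(r_i(s,a)+\sum_{s'>s}P(s,a,s')\,u_i^\pi\big(h+(s,a),s'\big)\Big),$$

where $h+(s,a)$ is $h$ with $(s,a)$ appended.

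**The problem.** A policy is *feasible* if $u_A^\pi(h,s)\ge0$ for all $(h,s)$. The goal is to maximize $u_P^\pi(\varnothing,1)$ over feasible policies. We assume that a feasible policy exists. The original paper ensures this by giving each nonterminal state a "quit" action with zero rewards. Running time counts arithmetic operations and comparisons.

**The agent's favorite policy.** Set $w_n=0$ and

$$w_s=\max_{a\in\mathcal A_s}\Big(r_A(s,a)+\sum_{s'>s}P(s,a,s')\,w_{s'}\Big),$$

and let $a_s^*$ attain the maximum. This takes time $O(mn)$. Since $w_s$ is the most the agent can get from $s$ and a feasible policy exists, we have $w_s\ge0$ for all $s$.

## 3 Computing Near-Optimal Policies with One Price

Let $|r_P|\le1$ and $0<\varepsilon\le2n$. We first change units by **multiplying the principal's rewards by $2n/\varepsilon$**. Her onward utilities then lie in $[-B,B]$, where $B=2n^2/\varepsilon$, and we may lose an additive $2n$. The algorithms and lemmas below use these units.

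### 3.1 A Greedy Algorithm

**Overview of Algorithm 1.** Each state $s$ holds a *promise* $(x_s,y_s)$: starting from $s$, we know how to give the agent at least $x_s$ and the principal at least $y_s$. Playing $a$ and then honoring the current promise at the next state gives them at least

$$X(s,a)=r_A(s,a)+\sum_{s'>s}P(s,a,s')\,x_{s'},\qquad Y(s,a)=r_P(s,a)+\sum_{s'>s}P(s,a,s')\,y_{s'}.$$

Each nonterminal state is *active* until it is *retired*. A pair $(s,a)$ is an *offer* if $s$ is active and $Y(s,a)>y_s+1$. Its *price* is

$$c(s,a)=\frac{x_s-X(s,a)}{Y(s,a)-y_s-1}.$$

> **Algorithm 1: Building the log.**
>
> 1. Set $\mu\leftarrow0$ and $(x_n,y_n)\leftarrow(0,0)$. For each $s<n$, set $(x_s,y_s)\leftarrow(w_s,-B)$ and make $s$ active. Start with an empty log.
> 2. While there is an offer:
>    - Take an offer $(s,a)$ of least price, and set $\mu\leftarrow c(s,a)$.
>    - If $x_s\ge\mu$, *trade*: append $(s,a,\theta)$ to the log, where $\theta=1/(Y(s,a)-y_s)$, and then set $(x_s,y_s)\leftarrow(x_s-\mu,\;y_s+1)$.
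>    - Otherwise, retire $s$.

**Why it works.** A trade exchanges $\mu$ units of the agent's utility for one unit of the principal's. It therefore leaves $x_s+\mu y_s$ unchanged, and no other state sees any change in weighted value. It also raises the bounded quantity $y_s$ by one, so there cannot be many trades.

**Executing the policy.** The policy reads the log from the newest entry to the oldest. Note that $0<\theta<1$ in every entry.

> **Algorithm 2: Playing from a log** $(s_1,a_1,\theta_1),\dots,(s_j,a_j,\theta_j)$.
>
> 1. For $i=j,j-1,\dots,1$: if the current state is $s_i$, then with probability $\theta_i$ play $a_i$, moving to a random next state.
> 2. From then on, play $a_s^*$ in each state $s$ until the terminal state is reached.

### 3.2 Correctness and Runtime

The first lemma says that no action at an active state beats the promise by more than one unit of the principal's utility, when utilities are compared at the current price.

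**Lemma 1.** *Throughout Algorithm 1, $\mu$ never decreases, every $x_s$ is nonnegative, and for every active $s$ and every $a\in\mathcal A_s$,*

$$X(s,a)+\mu Y(s,a)\le x_s+\mu(y_s+1).\tag{1}$$

*This remains true if $\mu$ is increased arbitrarily after the loop ends.*

*Proof.* Initially $\mu=0$ and $x_s=w_s\ge0$, and (1) holds by the definition of $w_s$. Rewrite (1) as

$$\mu\,\big(Y(s,a)-y_s-1\big)\le x_s-X(s,a).$$

For an offer, this says $\mu\le c(s,a)$. For any other pair at an active state, the coefficient of $\mu$ is nonpositive, so increasing $\mu$ does no harm. Hence setting $\mu$ to the least price does not decrease it and preserves (1). If there are no offers, any increase preserves (1).

A trade keeps $x_s\ge0$ and leaves $x_{s'}+\mu y_{s'}$ unchanged for every $s'$, so it changes neither side of any inequality (1). Retiring a state only removes inequalities. ∎

The second lemma says that promises are kept. Let $(x_s^j,y_s^j)$ be the promise at $s$ after $j$ trades.

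**Lemma 2.** *Started in any state $s$ with the first $j$ entries of the log, Algorithm 2 gives the agent expected utility at least $x_s^j$ and the principal expected utility at least $y_s^j$.*

*Proof.* We use induction on $j$. For $j=0$, the agent gets $w_s$ and the principal gets at least $-B$. At the terminal state both get $0$.

Let entry $j$ be $(s,a,\theta)$, made at price $\mu$. From a state other than $s$, this entry is skipped and the promise is unchanged, so the claim follows by induction. For $s$ itself, let $x,y,X,Y$ be the values of $x_s,y_s,X(s,a),Y(s,a)$ just before the trade. Algorithm 2 plays $a$ with probability $\theta$, and in either case continues with the first $j-1$ entries. By induction, the two utilities are at least the coordinates of

$$(1-\theta)(x,y)+\theta(X,Y)=\big(x-(1-\theta)\mu,\;y+1\big).$$

The equality uses $\theta(Y-y)=1$ and $x-X=\mu(Y-y-1)$. Since $\mu\ge0$, these coordinates are at least those of the new promise $(x-\mu,\,y+1)$. ∎

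The third lemma says that no feasible policy does much better than the promises.

**Lemma 3.** *Let $\pi$ be feasible. At every moment of Algorithm 1, and after any final increase of $\mu$, every $(h,s)$ satisfies*

$$u_A^\pi(h,s)+\mu\,u_P^\pi(h,s)\le x_s+\mu\big(y_s+2(n-s)\big).\tag{2}$$

*Proof.* We use backward induction on $s$, for all moments at once. For $s=n$, both sides are zero. Let $s<n$, and write $u_A,u_P$ for the two utilities at $(h,s)$.

Suppose $s$ is active. Expand $u_A$ and $u_P$ by one step, apply (2) at the successors $s'\ge s+1$, and then apply (1):

$$u_A+\mu u_P\;\le\;\max_{a\in\mathcal A_s}\big(X(s,a)+\mu Y(s,a)\big)+2\mu(n-s-1)\;\le\;x_s+\mu\big(y_s+2(n-s)\big)-\mu.\tag{3}$$

This implies (2).

Now suppose $s$ was retired at price $\mu_0$. Just before that, (3) held with $\mu=\mu_0$, and $0\le x_s<\mu_0$. Since $\pi$ is feasible, we get

$$0\le u_A<\mu_0\big(y_s+2(n-s)-u_P\big).$$

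So the expression in parentheses is positive, and it never changes again. The inequality therefore persists with any $\mu\ge\mu_0$ in place of $\mu_0$. Adding $x_s\ge0$ to its right side gives (2). ∎

We can now prove the main result, stated in the original units.

**Theorem 4.** *Consider an acyclic MDP with $n$ states and $m$ actions in total, with $|r_P(s,a)|\le1$ for all $s$ and $a$, that has a feasible policy. Let $0<\varepsilon\le2n$. Algorithm 1 runs in time $O(mn^3/\varepsilon)$. Algorithm 2, started in state $1$ with the full log, runs in time $O(n^3/\varepsilon)$ and executes a feasible policy $\pi_\varepsilon$ such that*

$$u_P^{\pi_\varepsilon}(\varnothing,1)\ge u_P^{\pi}(\varnothing,1)-\varepsilon\qquad\text{for every feasible policy }\pi.$$

*Proof.* We continue to work in the rescaled units.

*Runtime.* Each $y_s$ with $s<n$ starts at $-B$ and rises by one with each trade at $s$. By Lemma 2 it never exceeds $B$. So there are at most $2nB=4n^3/\varepsilon$ trades, and fewer than $n$ retirements. We store all $X(s,a)$ and $Y(s,a)$, which takes time $O(mn)$ initially. A trade changes one term in each of these sums, so updating them and finding the cheapest offer takes time $O(m)$ per iteration. The total is $O(mn^3/\varepsilon)$. Algorithm 2 reads each entry once and plays fewer than $n$ actions.

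*Participation.* If Algorithm 2 reaches $(h,s)$ with positive probability, let $\pi_\varepsilon(h,s,\cdot)$ be the conditional distribution of its next action. At all other pairs, let $\pi_\varepsilon$ play $a_s^*$. Then $\pi_\varepsilon$ and Algorithm 2 generate the same distribution of trajectories.

Take a pair $(h,s)$ of positive probability, and condition also on the number $j$ of entries still unread on arrival at $s$. The rest of the execution is a fresh run from $s$ with the first $j$ entries. By Lemmas 2 and 1, it gives the agent at least $x_s^j\ge0$. Averaging over $j$ gives $u_A^{\pi_\varepsilon}(h,s)\ge0$. If $(h,s)$ has probability zero, then so do all its extensions, and $u_A^{\pi_\varepsilon}(h,s)=w_s\ge0$.

*Approximation.* After the loop ends, apply (2) at $(\varnothing,1)$, divide by $\mu$, and let $\mu\to\infty$. Together with Lemma 2, this gives

$$u_P^\pi(\varnothing,1)\le y_1+2n\le u_P^{\pi_\varepsilon}(\varnothing,1)+2n.$$

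A loss of $2n$ in the rescaled units is a loss of $\varepsilon$ in the original ones. ∎

**Remark on bit complexity.** For rational input and rational $\varepsilon$, Algorithm 1 is also polynomial in the bit model. Let $D$ be a common denominator of $B$, the rescaled rewards, and the transition probabilities. Every $y_s$ is a multiple of $1/D$, so an offer has $Y(s,a)-y_s-1=k/D^2$ for an integer $0<k\le3BD^2$. The $x_s$ start with common denominator $D^n$, and each trade multiplies this by one such $k$. Since $0\le x_s\le w_s$, all numbers have length polynomial in the input size and $1/\varepsilon$.

## 4 Future Directions

Auction algorithms are usually accelerated by shrinking the slack in phases. Can the same be done here, to obtain an equally short proof with running time polynomial in $\log(1/\varepsilon)$? It would also be interesting to know whether the argument extends to several agents, where a single price would no longer put all offers in order.
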